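\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\providecommand{\ket}[1]{\lvert#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\theoremstyle{definition}
    \newtheorem{thm}{Theorem}[section]
    \newtheorem{lemma}[thm]{Lemma}
    \newtheorem{cor}[thm]{Corollary}
    \newtheorem{defn}[thm]{Definition}
    \newtheorem*{rethm}{Theorem}
\theoremstyle{remark}
    \newtheorem*{rmk}{Remark}
    \newtheorem*{notation}{Notation}

\title{On the capacity of the binary adversarial wiretap channel\\ with superposition reads}
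\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the binary adversarial wiretap channel when the codeword can be read in superposition. The code is classical. The adversary makes $\rho_r n$ adaptive quantum queries to the $n$-bit codeword and then flips up to $\rho_w n$ bits, where $\rho_r,\rho_w<1/2$. We show that the semantic secrecy capacity is at least $1-h(\rho_w)-h(\rho_r)$, where $h$ is the binary entropy function, and that equality holds when $\rho_w=0$. For each fixed $\rho_w>0$, the capacity exceeds this rate by $\exp(-\rho_r^{-1+o(1)})$ as $\rho_r\to0$. If the adversary erases bits instead of flipping them, the capacity is exactly $1-\rho_w-h(\rho_r)$ whenever $\rho_r$ is below an explicit positive threshold depending on $\rho_w$.
\end{abstract}

\section{Introduction}

The adversary in an adversarial wiretap channel has two budgets. She may look at $\rho_r n$ of the $n$ bits of a codeword, and she may use what she sees to corrupt $\rho_w n$ of them. A good code hides the message from her and still delivers it to the receiver. Wang~\cite{Wang} showed that the rate $1-h(\rho_w)-\rho_r$ can be approached, and gave an upper bound which is very close to it for small $\rho_r$.

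The read budget is a bound on the number of queries to the codeword, so it has a standard quantum counterpart. We ask what the capacity becomes when the $\rho_r n$ queries are quantum. The sender, the receiver and the codeword remain classical. Only the adversary's access changes, as it would if the codeword were stored in a memory which can be addressed coherently.

For \emph{perfect} secrecy, Damg{\aa}rd, Funder, Nielsen and Salvail~\cite{DFNS} showed that superposition access doubles the effective number of reads. This suggests that the term $\rho_r$ in Wang's rate should become $2\rho_r$. We find that it becomes $h(\rho_r)$, which is larger by an unbounded factor as $\rho_r\to0$.

\begin{rethm}[see Theorem~\ref{thm:main}]
For $\rho_r,\rho_w<1/2$, the capacity with superposition reads is at least $1-h(\rho_w)-h(\rho_r)$, with equality if $\rho_w=0$. For fixed $\rho_w\in(0,1/2)$ and $\rho_r\to0$, the capacity is
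\[1-h(\rho_w)-h(\rho_r)+\exp\bigl(-\rho_r^{-1+o(1)}\bigr).\]
\end{rethm}

More precisely, in an explicit region of parameters, both of Wang's bounds hold with $h(\rho_r)$ in place of $\rho_r$. For example, at $\rho_r=0.02$ and $\rho_w=0.05$ they differ by less than $10^{-8}$ and give a capacity of $0.5721\ldots$, whereas rate $0.69$ is achievable against classical reads. Against an adversary who erases bits, our bounds meet in the corresponding region (Theorem~\ref{thm:erase}). We do not determine the capacity outside these regions.

The term $h(\rho_r)$ is a dimension count. As the codeword varies, the adversary's final state stays in a space of dimension at most $2^{h(\rho_r)n}$. Slightly more than that many random codewords per message fill this space evenly. This hides the message, and we show that it also prevents the adversary from aiming her errors, even if she is told the message.

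The two bounds on the remainder need more work. To beat $1-h(\rho_w)-h(\rho_r)$, the sender adds a little noise of his own. The usual analysis of this step discards an unlikely part of the eavesdropper's state, but an adaptive quantum algorithm may amplify unlikely events. We identify a part which no query algorithm can amplify. For the converse, we let the adversary prepare a product of pure states, and we bound the entropy of her state from both sides by entropies of randomly erased codewords. Both bounds hold for every distribution on codewords.

\subsubsection*{Organization}

Section~\ref{sec:prelim} defines the model, states the results and describes related work. The upper bounds are proved in Section~\ref{sec:ub} and the lower bounds in Section~\ref{sec:lb}. Section~\ref{sec:conc} lists some questions which remain open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Setup and notation}

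\begin{notation}
We write $\log$ for the binary logarithm and $\ln$ for the natural one. The symbols $H$, $I$ and $D$ denote entropy, mutual information and relative entropy in bits, for both classical and quantum systems. For matrices, $\norm{\cdot}$ is the operator norm, $\norm{\cdot}_1$ is the trace norm, and $\preceq$ is the semidefinite order. We identify subsets of $[n]$ with their indicator vectors, add binary words modulo $2$, and put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. We abbreviate $a*p=a(1-p)+(1-a)p$.

To a parameter $\rho\in(0,1/2)$ we attach the numbers
\[c=1-2\rho,\qquad \beta=2\sqrt{\rho(1-\rho)},\qquad \lambda(\rho)=\frac{2\beta}{1+\beta}.\]
They satisfy $c^2+\beta^2=1$ and $h(\rho)\le\beta<\lambda(\rho)<1$, and $\lambda(\rho)$ increases with $\rho$. We also attach the qubit states $\psi_b=\sqrt{1-\rho}\,\ket0+(-1)^b\sqrt\rho\,\ket1$ for $b\in\{0,1\}$, whose inner product is $c$. For $x\in\{0,1\}^n$, let
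\begin{equation}\label{eq:psi}
\psi_x=\psi_{x_1}\otimes\dots\otimes\psi_{x_n}=\sum_{S\subseteq[n]}\sqrt{\pi(S)}\,\chi_S(x)\ket S,\qquad \pi(S)=\rho^{\abs S}(1-\rho)^{n-\abs S}.
\end{equation}
\end{notation}

A \emph{code} of length $n$ with $K$ messages consists of a randomized encoder $[K]\to\{0,1\}^n$ and a decoder, with no shared key. Its rate is $(\log K)/n$. We write $\bM$ for the message and $\bX$ for its encoding.

A \emph{query} to $x$ is the unitary $\ket{i,b}\mapsto(-1)^{bx_i}\ket{i,b}$, where $i\in[n]$ and $b\in\{0,1\}$. Up to Hadamard gates, this is the map $\ket{i,b}\mapsto\ket{i,b+x_i}$.

\begin{defn}
Let $\rho_r\in(0,1/2)$ and $\rho_w\in[0,1/2)$. In the {\bf $(\rho_r,\rho_w)$ adversarial wiretap channel with superposition reads}, the adversary knows the code and holds a quantum register of any finite dimension, initially in a fixed pure state. She applies $T=\lfloor\rho_rn\rfloor$ queries to the codeword $x$, interleaved with arbitrary unitaries. The register at this point is her \emph{view} $\bV$. She then measures it to obtain a word $e$ of weight at most $\rho_wn$, and the receiver gets $x+e$.

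In the {\bf erasing} version we allow $\rho_w\in[0,1)$, and the receiver gets $x$ with the coordinates in $e$ erased.
\end{defn}

\begin{rmk}
Random choices and intermediate measurements can be deferred to the end. The definition therefore covers all adaptive strategies, including the classical ones.
\end{rmk}

\begin{defn}[Secrecy]
A family of codes has {\bf semantic secrecy} if $I(\bM;\bV)\le2^{-\Omega(n)}$, uniformly over adversaries and distributions of $\bM$. It has {\bf weak secrecy} if $I(\bM;\bV)=o(n)$ for uniform $\bM$, uniformly over adversaries.
\end{defn}

\begin{defn}[Reliability]
A family of codes is {\bf reliable} if the probability of a decoding error, maximized over messages and adversaries, tends to $0$. In particular, the adversary's strategy may depend on the message.
\end{defn}

Let $C_Q(\rho_r,\rho_w)$ be the supremum of the asymptotic rates of reliable families with semantic secrecy, and let $C_Q^{\mathrm{er}}(\rho_r,\rho_w)$ be the same quantity for the erasing version. Define
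\[\Gamma(r,p)=\max_{0\le a\le1/2}\bigl[r\,h(a)-h(a*p)+h(p)\bigr].\]

\begin{thm}\label{thm:main}
Let $\rho_r\in(0,1/2)$ and $\rho_w\in[0,1/2)$, and put $R_0=1-h(\rho_w)-h(\rho_r)$.
\begin{enumerate}
\item[(a)] $C_Q(\rho_r,\rho_w)\ge R_0$. The inequality is strict if $\rho_w>0$ and $R_0>0$.
\item[(b)] If $\lambda(\rho_r)\le1-h(\rho_w)$, then $C_Q(\rho_r,\rho_w)\le R_0+\Gamma\bigl(h(\rho_r),\rho_w\bigr)$.
\item[(c)] $C_Q(\rho_r,0)=1-h(\rho_r)$. For fixed $\rho_w>0$ and $\rho_r\to0$,
\[\exp\Bigl(-O\Bigl(\frac{\log(1/\rho_r)}{\rho_r}\Bigr)\Bigr)\le C_Q(\rho_r,\rho_w)-R_0\le\exp\Bigl(-\Omega\Bigl(\frac1{\rho_r\log(1/\rho_r)}\Bigr)\Bigr).\]
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:erase}
If $\rho_r\in(0,1/2)$ and $\lambda(\rho_r)\le1-\rho_w$, then $C_Q^{\mathrm{er}}(\rho_r,\rho_w)=1-\rho_w-h(\rho_r)$.
\end{thm}

The condition in (b) holds for each $\rho_w<1/2$ once $\rho_r$ is small enough. It also holds whenever $\rho_r,\rho_w\le0.06$. The upper bounds in both theorems need only weak secrecy, together with vanishing error for a uniform message which the adversary does not know.

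\subsection{Previous work}

\noindent{\bf Classical reads.} The eavesdropper who chooses her positions is due to Ozarow and Wyner~\cite{OW}. She was allowed to write in~\cite{ALCP}, and the model with two budgets comes from~\cite{WSN}. In our notation, the binary bounds are as follows.

\begin{rethm}[\cite{Wang}]
With classical reads and $\rho_r\le1-h(\rho_w)$, the semantic secrecy capacity lies between $1-h(\rho_w)-\rho_r$ and $1-h(\rho_w)-\rho_r+\Gamma(\rho_r,\rho_w)$.
\end{rethm}

The proof builds on the study of myopic adversaries in~\cite{DJL} and on the soft-covering lemma of~\cite{GCP}. Codes using less randomness are studied in~\cite{RNBLP}. The argument of~\cite{Wang} conditions on a view and considers the codewords consistent with it. A quantum view does not single out such a set, so we argue with operators instead.
\medskip

\noindent{\bf Superposition attacks.} Superposition access to the shares of a secret was introduced in~\cite{DFNS}.

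\begin{rethm}[\cite{DFNS}, threshold case]
A secret sharing scheme is perfectly private against a superposition query to sets of at most $t$ shares if and only if it is perfectly private against classical access to $2t$ shares.
\end{rethm}

With coset codes meeting the Gilbert--Varshamov bound, this gives rate $1-h(2\rho_r)$ for $\rho_w=0$ and $\rho_r<1/4$. Theorem~\ref{thm:main}(c) shows that the optimal rate under semantic secrecy is $1-h(\rho_r)$, for all $\rho_r<1/2$. It also shows that the doubling rule has no analogue for semantic secrecy, with any constant $k$ in place of $2$. Indeed, rates near $1-k\rho_r$ are achievable against $k\rho_rn$ classical reads, and they exceed $1-h(\rho_r)$ for small $\rho_r$. A similar gain from allowing a small error is known for quantum codes~\cite{LS,MTW}.

From query complexity we use the polynomial method of Beals et al.~\cite{BBCMW}, and the idea behind van Dam's algorithm~\cite{vD} for learning $n$ bits with about $n/2$ queries.
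\medskip

\noindent{\bf Memoryless quantum eavesdroppers.} Operator Chernoff bounds~\cite{AW} were applied to quantum wiretap channels in~\cite{Dev,CWY}. The rate $R_0$ has the form of the Shor--Preskill key rate~\cite{SP} for the BB84 protocol, which can be improved by adding noise at the sender~\cite{KGR}. Classically, that device goes back to~\cite{CK}. Upper bounds for the related Pauli channels appear in~\cite{SS,LLS}. Several recent preprints obtain exact results on quantum capacity at low noise~\cite{low1,low2,low3} and on the capacity of CSS and stabilizer codes~\cite{low4}; the first also studies private capacity.

Our converse passes through a memoryless channel and belongs to this line of work, although it uses none of these results. Its comparison with erasures is in the spirit of Samorodnitsky's inequality~\cite{Sam}. Achievability results for memoryless channels do not cover our adversary, who queries adaptively and then chooses the errors. We have not found an earlier treatment of the capacity against such an adversary.

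\section{Capacity upper bound}
\label{sec:ub}

Fix $\rho\in(0,1/2)$. For a random word $\bX$ with law $P$, let $\bE$ be a register prepared in the state $\psi_{\bX}$. Its density matrix is
\[\omega_P=\sum_xP(x)\,\psi_x\psi_x^\dagger,\]
and $I(\bX;\bE)=H(\omega_P)$. We first bound the receiver's advantage over an eavesdropper who holds $\bE$. In Section~\ref{sec:red} we show that our adversary can play this role.

\begin{thm}\label{thm:memoryless}
Let $(\bM,\bX)$ have any joint law.
\begin{enumerate}
\item[(a)] If $\bY$ is the output of a $\mathrm{BSC}(p)$ on $\bX$, where $p\le 1/2$ and $\lambda(\rho)\le1-h(p)$, then
\[I(\bM;\bY)-I(\bM;\bE)\le n\bigl[1-h(p)-h(\rho)+\Gamma(h(\rho),p)\bigr]+\log(n+1)+2.\]
\item[(b)] If $\bY$ is the output of a $\mathrm{BEC}(p)$ on $\bX$, where $\lambda(\rho)\le1-p$, then
\[I(\bM;\bY)-I(\bM;\bE)\le n\bigl[1-p-h(\rho)\bigr]+\log(n+1)+2.\]
\end{enumerate}
\end{thm}

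Every channel will be compared with an erasure channel. Write
\[H_r(P)=\Ex_S H(\bX_S),\]
where $S$ contains each coordinate independently with probability $r$. This is the mutual information across a $\mathrm{BEC}(1-r)$, and it is nondecreasing in $r$.

\subsection{Coordinatewise comparisons}

Let $\bF$ and $\bF'$ be the outputs of two memoryless channels on $\bX$, independent given $\bX$. The outputs may be quantum. Put $\bU_i=(\bF_{<i},\bF'_{>i})$. Exchanging one coordinate at a time gives the standard identity (cf.~\cite{CK})
\begin{equation}\label{eq:tele}
I(\bX;\bF)-I(\bX;\bF')=\sum_{i=1}^n\bigl[I(\bX_i;\bF_i|\bU_i)-I(\bX_i;\bF'_i|\bU_i)\bigr].
\end{equation}
Indeed, the $i$th term equals $I(\bX;\bF_{\le i},\bF'_{>i})-I(\bX;\bF_{<i},\bF'_{\ge i})$.

We also use the function
\[g(t)=1-h\Bigl(\frac{1-t}2\Bigr)=\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)\ln2}.\]
Its coefficients are positive and sum to $1$. For $s,t\in[0,1]$, both $s^{2k}$ and $t^{2k}$ are nonincreasing in $k$, so Chebyshev's sum inequality gives
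\begin{equation}\label{eq:g}
g(st)\ge g(s)g(t).
\end{equation}

The first comparison is classical and well known.

\begin{lemma}\label{lem:bsc}
If $\bY$ is the output of a $\mathrm{BSC}(p)$ on $\bX\sim P$, where $p\le1/2$, then for all $r\in[0,1]$,
\[H_r(P)-n\Gamma(r,p)\le I(\bX;\bY)\le H_{1-h(p)}(P).\]
\end{lemma}
\begin{proof}
In~\eqref{eq:tele} the variable $\bU_i$ is classical, so we may condition on its value. It is then enough to show that for $a\in[0,1/2]$,
\[r\,h(a)-\Gamma(r,p)\le h(a*p)-h(p)\le(1-h(p))\,h(a).\]
The left inequality is the definition of $\Gamma$. The right one is~\eqref{eq:g} with $s=1-2p$ and $t=1-2a$.
\end{proof}

When $\bU_i$ is quantum we cannot condition on it. We use Frenkel's integral formula instead. For a Hermitian matrix $A$, let $\tr A_-$ be the sum of the absolute values of its negative eigenvalues.

\begin{lemma}[\cite{Fre}]\label{lem:frenkel}
For density matrices $A$ and $B$,
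\[D(A\|B)=\frac1{\ln2}\int_{-\infty}^{\infty}\frac{\tr\bigl((1-s)A+sB\bigr)_-}{\abs s\,(1-s)^2}\,ds.\]
\end{lemma}

\begin{lemma}\label{lem:entropy-upper}
For every law $P$ on $\{0,1\}^n$, we have $H(\omega_P)\le H_{h(\rho)}(P)$.
\end{lemma}
\begin{proof}
Apply~\eqref{eq:tele} to $\bE$ and the output of a $\mathrm{BEC}(1-h(\rho))$. It is enough to prove that for a single bit $\bX$ with arbitrary quantum side information $\bU$,
\begin{equation}\label{eq:oneq}
H(\bE|\bU)\le h(\rho)\,H(\bX|\bU).
\end{equation}
Let $\sigma_b$ be the state of $\bU$ given $\bX=b$, multiplied by $\Pr[\bX=b]$. For real $t$, define
\[G_t=\begin{pmatrix}\sigma_0&t\sqrt{\sigma_0}\sqrt{\sigma_1}\\ t\sqrt{\sigma_1}\sqrt{\sigma_0}&\sigma_1\end{pmatrix}.\]
The block row $A=\bigl(\psi_0\otimes\sqrt{\sigma_0}\ \ \ \psi_1\otimes\sqrt{\sigma_1}\bigr)$ has $A^\dagger A=G_c$, and $AA^\dagger$ is the state of $\bE\bU$. Hence $H(\bE\bU)=H(G_c)$. Likewise $H(\bU)=H(G_1)$ and $H(\bX\bU)=H(G_0)$. For $t\in[0,1]$, the matrix $G_t$ is a density matrix with block-diagonal part $G_0$, so
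\[\delta(t):=D(G_t\|G_0)=H(G_0)-H(G_t).\]
Thus $H(\bX|\bU)=\delta(1)$ and $H(\bE|\bU)=\delta(1)-\delta(c)$. Since $g(c)=1-h(\rho)$, inequality~\eqref{eq:oneq} says that $\delta(c)\ge g(c)\delta(1)$.

The function $\tau(u)=\tr(G_u)_-$ is convex. It is even, because $G_u$ and $G_{-u}$ are unitarily equivalent, and it vanishes on $[-1,1]$. So there is a positive measure $\zeta$ on $[1,\infty)$ such that
\[\tau(u)=\int\tau_r(u)\,d\zeta(r),\qquad\text{where }\tau_r(u)=\tfrac12\max\bigl(\abs u/r-1,\,0\bigr).\]
Now $\tau_r(u)=\tr(G^r_u)_-$ for the diagonal matrices $G^r_u=\frac12\operatorname{diag}(1+u/r,\,1-u/r)$, and $D(G^r_t\|G^r_0)=g(t/r)$. Since $(1-s)G_t+sG_0=G_{(1-s)t}$, Lemma~\ref{lem:frenkel} expresses $\delta(t)$ as an integral of $\tau$ against a positive kernel. It expresses $g(t/r)$ as the integral of $\tau_r$ against the same kernel. By Tonelli's theorem,
\[\delta(t)=\int g(t/r)\,d\zeta(r)\qquad(0\le t\le1).\]
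Integrating $g(c/r)\ge g(c)g(1/r)$, which is a case of~\eqref{eq:g}, finishes the proof.
\end{proof}

\subsection{A lower bound on the eavesdropper's entropy}

We next show that if a randomly erased codeword has nearly maximal entropy, then so does $\omega_P$.

\begin{lemma}\label{lem:entropy-lower}
Let $\lambda(\rho)\le r\le1$. For every law $P$ on $\{0,1\}^n$,
\[nh(\rho)-H(\omega_P)\le nr-H_r(P)+\log(n+1)+2.\]
\end{lemma}

The proof bounds the left side by a collision probability at the output of a classical channel $W$, namely the BSC with crossover probability $(1-\sqrt\beta)/2$. Collision probabilities are governed by atypical behavior of the channel, so we first prove an inequality which allows for it. For jointly distributed $n$-bit words $\bX$ and $\bZ$, let
\[D_W(\bZ|\bX)=-H(\bZ|\bX)-\Ex\log W^n(\bZ|\bX)\]
be the average relative entropy between the law of $\bZ$ given $\bX$ and $W^n(\cdot|\bX)$.

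\begin{lemma}\label{lem:tilt}
Let $\lambda(\rho)\le r\le1$, and let $(\bX,\bZ)$ have any joint law with $\bX\sim P$. Then
\[n-H(\bZ)-2D_W(\bZ|\bX)\le nr-H_r(P).\]
\end{lemma}
\begin{proof}
{\bf One coordinate.} For $n=1$ the right side is $r(1-H(\bX))$, so we may take $r=\lambda(\rho)$. Regard the bits as signs $\pm1$. Write $\sqrt{2\Pr[\bZ=z]}=a+bz$, so that $a^2+b^2=1$ and $a\ge\abs b$. By Jensen's inequality applied conditionally on $\bX$,
\[1-H(\bZ)-2D_W(\bZ|\bX)=2\Ex\log\frac{(a+b\bZ)\,W(\bZ|\bX)}{P_{\bZ|\bX}(\bZ|\bX)}\le2\Ex\log\bigl(a+\sqrt\beta\,b\,\bX\bigr).\]
Define $y$ by $\tanh(y/2)=\sqrt\beta\,b/a$. Then $(a+\sqrt\beta\,b\,\bX)^2=(a^2-\beta b^2)e^{y\bX}$, and
\[\frac1{a^2-\beta b^2}=\cosh^2(y/2)+\frac{\sinh^2(y/2)}\beta=1+\frac{\cosh y-1}r.\]
The Gibbs variational inequality gives $(y/r)\Ex\bX\le(1-H(\bX))\ln2+\ln\cosh(y/r)$. It therefore remains to check that
\[r\ln\cosh(y/r)\le\ln\Bigl(1+\frac{\cosh y-1}r\Bigr).\]
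Both sides are even and vanish at $0$. For $y>0$, the inequality between their derivatives is $\tanh(y/r)\le\sinh y/(\cosh y-1+r)$. This rearranges to $\sinh\bigl((1-r)y/r\bigr)\le(1-r)\sinh(y/r)$, which holds because $\sinh$ is convex on $[0,\infty)$ and vanishes at $0$.
\medskip

{\bf Many coordinates.} Let $\bY$ be the output of a $\mathrm{BEC}(1-r)$ on $\bX$, with erasures independent of $(\bX,\bZ)$, and put $\bU_i=(\bZ_{<i},\bY_{>i})$. Telescoping gives $H(\bY)-H(\bZ)=\sum_i[H(\bY_i|\bU_i)-H(\bZ_i|\bU_i)]$. Subtract the entropy $nh(r)$ of the erasure pattern from both sides to get
\[H_r(P)-H(\bZ)=\sum_i\bigl[rH(\bX_i|\bU_i)-H(\bZ_i|\bU_i)\bigr].\]
By the one-coordinate case, applied conditionally on $\bU_i$, the $i$th term is at most
\[r-1+2\bigl[-H(\bZ_i|\bX_i,\bU_i)-\Ex\log W(\bZ_i|\bX_i)\bigr].\]
Finally, $H(\bZ_i|\bX_i,\bU_i)\ge H(\bZ_i|\bX,\bU_i)=H(\bZ_i|\bX,\bZ_{<i})$, so these brackets sum to at most $D_W(\bZ|\bX)$.
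\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy-lower}]
Regard $\pi$ as a diagonal density matrix. By~\eqref{eq:psi} it is the diagonal part of $\omega_P$, so $nh(\rho)-H(\omega_P)=D(\omega_P\|\pi)$. Let $Q_P$ be the law of the output $\bY$ of a $\mathrm{BEC}(1-r)$ on $\bX\sim P$, and let $Q_*$ be the output law for a uniform input. Then
\[\Delta:=nr-H_r(P)=D(Q_P\|Q_*).\]

We begin by cutting $P$ into pieces. For $x$ in its support, put
\[\ell(x)=\Ex\Bigl[\log\frac{Q_P(\bY)}{Q_*(\bY)}\Bigm|\bX=x\Bigr].\]
We have $\ell\le n$ and $\Ex_P\ell=\Delta$. The negative part of $\ell$ has mean at most $1$, by convexity and the bound $-t\log t\le1$. Partition the support according to the value $j=\max(0,\lceil\ell(x)\rceil)\in\{0,\dots,n\}$. Let $w_j$ be the mass of the $j$th part and, if $w_j>0$, let $P_j$ be $P$ conditioned on that part. Then $\sum_jw_j\,j\le\Delta+2$. We claim that
\begin{equation}\label{eq:piece}
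D(\omega_{P_j}\|\pi)\le j+\log(1/w_j).
\end{equation}
The lemma follows by averaging over $j$, since relative entropy is convex.

Relative entropy is at most the sandwiched R\'enyi divergence of order two~\cite{MDSFT}; that is, $D(\omega\|\pi)\le\log\tr(\pi^{-1/2}\omega\pi^{-1/2}\omega)$. Put $\widehat P_j(A)=\Ex_{P_j}\chi_A$, and let $F$ be the output law of $W^n$ on input $P_j$. For $\omega=\omega_{P_j}$, the trace equals
\[\sum_{S,S'}\sqrt{\pi(S)\pi(S')}\,\widehat P_j(S+S')^2=\sum_A\beta^{\abs A}\widehat P_j(A)^2=2^n\sum_zF(z)^2,\]
where the last step is Parseval's identity.

Now draw $\bZ'$ with probability proportional to $F(z)^2$. Given $\bZ'=z$, draw $\bX'$ from the posterior law $P_j(x)W^n(z|x)/F(z)$. Let $P'$ be the law of $\bX'$, which is supported on the $j$th part. Direct substitution and the chain rule give, respectively,
\[\log\Bigl(2^n\sum_zF(z)^2\Bigr)=n-H(\bZ')-2D(P_{\bZ'}\|F),\qquad D(P_{\bZ'}\|F)=D(P'\|P_j)+D_W(\bZ'|\bX').\]
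By Lemma~\ref{lem:tilt}, therefore,
\[D(\omega_{P_j}\|\pi)\le D(Q_{P'}\|Q_*)-2D(P'\|P_j).\]
On the other hand, data processing gives
\[D(Q_{P'}\|Q_*)=\Ex_{P'}\ell+D(Q_{P'}\|Q_P)\le j+D(P'\|P)=j+\log(1/w_j)+D(P'\|P_j).\]
The last two displays imply~\eqref{eq:piece}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}]
Let $P$ be the law of $\bX$, and let $P^m$ be its law given $\bM=m$. Then
\[I(\bM;\bY)-I(\bM;\bE)=\bigl[I(\bX;\bY)-H(\omega_P)\bigr]+\Ex_m\bigl[H(\omega_{P^m})-I(\bX;\bY|\bM=m)\bigr].\]
Take $r=1-h(p)$ in case (a) and $r=1-p$ in case (b). In both cases $I(\bX;\bY)\le H_r(P)$, using Lemma~\ref{lem:bsc} for (a). By Lemma~\ref{lem:entropy-lower}, the first bracket is at most $n(r-h(\rho))+\log(n+1)+2$.

By Lemma~\ref{lem:entropy-upper}, the second bracket is at most $H_{h(\rho)}(P^m)-I(\bX;\bY|\bM=m)$. In case (a), this is at most $n\Gamma(h(\rho),p)$ by Lemma~\ref{lem:bsc}. In case (b), it equals $H_{h(\rho)}(P^m)-H_r(P^m)$, which is at most $0$ because $h(\rho)<\lambda(\rho)\le r$.
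\end{proof}

\subsection{Reduction to the memoryless case}
\label{sec:red}

Here and in Section~\ref{sec:secrecy} we use Fannes' inequality: if two states on a space of dimension at most $2^n$ differ by at most $t\le1/e$ in trace norm, then their entropies differ by at most $tn+t\log(1/t)$.

\begin{cor}\label{cor:upper}
The upper bounds in Theorems~\ref{thm:main} and~\ref{thm:erase} hold.
\end{cor}
\begin{proof}
Consider a family of codes with weak secrecy and vanishing error, and let $\bM$ be uniform on $[K]$. Fix $0<\rho<\rho_r$. Fix also $0\le p<\rho_w$, or $p=0$ if $\rho_w=0$.

As in~\cite{vD}, the adversary can apply $\ket S\mapsto\chi_S(x)\ket S$ to any superposition of sets of size at most $T$. Her $t$th query goes to the $t$th element of $S$, with $b=0$ if there is no such element. She can therefore prepare the normalized restriction of~\eqref{eq:psi} to $\abs S\le T$. By the Chernoff bound, this state is within $2^{-\Omega(n)}$ of $\psi_x$ for every $x$. Fannes' inequality gives $I(\bM;\bE)\le I(\bM;\bV)+o(1)=o(n)$.

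The adversary can also draw $e$ with independent $\mathrm{Bernoulli}(p)$ coordinates, replacing it by $0$ in the exponentially unlikely event that it is too heavy. So the error probability also vanishes on a $\mathrm{BSC}(p)$, or on a $\mathrm{BEC}(p)$ in the erasing version. Fano's inequality gives $\log K\le I(\bM;\bY)+o(n)$.

The hypothesis on $\lambda(\rho_r)$ remains true for $(\rho,p)$, so Theorem~\ref{thm:memoryless} bounds the rate. Letting $\rho\to\rho_r$ and $p\to\rho_w$, and using the continuity of $\Gamma$, we obtain Theorem~\ref{thm:main}(b) and the upper bound in Theorem~\ref{thm:erase}.

For Theorem~\ref{thm:main}(c), note that the condition in (b) always holds when $\rho_w=0$, and that $\Gamma(r,0)=0$ for $r\le1$. For $p>0$, concavity gives $h(a*p)-h(p)\ge2a(1-h(p))$ on $[0,1/2]$. Hence
\[\Gamma(r,p)\le\max_a\bigl[r\,h(a)-2a(1-h(p))\bigr]=r\log\bigl(1+2^{-2(1-h(p))/r}\bigr).\]
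Now substitute $p=\rho_w$ and $r=h(\rho_r)=O(\rho_r\log(1/\rho_r))$.
\end{proof}

\section{Capacity lower bound}
\label{sec:lb}

In this section $c$, $\beta$, $\pi$ and $\psi_x$ are defined with $\rho=\rho_r$. Fix $\kappa\in(0,1/2)$ such that
\begin{equation}\label{eq:kappa}
h(\kappa)+\kappa<(1-\kappa)\log(1/c).
\end{equation}
Every sufficiently small $\kappa$ has this property. The parameter $q$ below is the fraction of bits which the sender flips himself. The case $q=0$, where we read $q\log(1/q)$ as $0$, is the random code of~\cite{Wang} with more codewords per message.

\begin{thm}\label{thm:constr}
Let $q\ge0$ satisfy $\rho_w+q<1/2$ and $h(\rho_w+q)+h(\rho_r)<1$. Then
\[C_Q(\rho_r,\rho_w)\ge1-h(\rho_w+q)-h(\rho_r)+\kappa q\log(1/q).\]
For the erasing version, $C_Q^{\mathrm{er}}(\rho_r,\rho_w)\ge1-\rho_w-h(\rho_r)$ whenever the right side is positive.
\end{thm}

We prove the two statements together. Put $\nu=h(\rho_w+q)$ for flips, and put $q=0$ and $\nu=\rho_w$ for erasures. Let
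\[w=\lfloor qn\rfloor,\qquad s=h(\rho_r)-\kappa q\log(1/q).\]
Fix a rate $0<R<1-\nu-s$ and a small $\epsilon>0$, to be specified below. Set $K=\lceil2^{Rn}\rceil$ and $L=\lceil2^{(s+2\epsilon)n}\rceil$.

Choose independent uniform \emph{centers} $v_{m,j}\in\{0,1\}^n$ for $m\in[K]$ and $j\in[L]$. To send $m$, the encoder picks a uniform index $j$ and a uniform word $z$ of weight $w$, and transmits $v_{m,j}+z$. The decoder lists all centers within distance $(\rho_w+q)n$ of the received word. In the erasing version, it lists all centers which agree with the unerased bits. The list always contains $v_{m,j}$. If all listed centers belong to one message, the decoder outputs that message.

\subsection{The adversary's state}

Let $d=\sum_{t\le T}\binom nt\le2^{h(\rho_r)n}$, and let $\phi_x=(\chi_S(x))_{\abs S\le T}\in\mathbb R^d$. Then $\norm{\phi_x}^2=d$, and $\Ex_x\phi_x\phi_x^\dagger$ is the identity $I_d$ when $x$ is uniform.

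Each query raises the degree of the amplitudes, as polynomials in the signs $(-1)^{x_i}$, by at most one~\cite{BBCMW}. So the view of any adversary on the codeword $x$ has the form $\Lambda\phi_x$, for a matrix $\Lambda$ which does not depend on $x$. Views are unit vectors, and averaging over $x$ gives the second identity in
\begin{equation}\label{eq:Lambda}
\norm{\Lambda\phi_x}=1\ \text{ for all }x,\qquad\tr\Lambda\Lambda^\dagger=1.
\end{equation}
We use nothing else about her queries. There are infinitely many possible $\Lambda$, so we will impose conditions on the code which do not mention $\Lambda$. They come from the matrix Chernoff bound.

\begin{lemma}[\cite{AW,Tro}]\label{lem:chernoff}
Let $B$ be a sum of independent random positive semidefinite $d\times d$ matrices, each of norm at most $b$, and let $\gamma\in(0,1]$.
\begin{itemize}
\item If $\Ex B\preceq aI_d$, then $B\preceq(1+\gamma)aI_d$ except with probability $d\exp(-\gamma^2a/(3b))$.
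\item If $\Ex B\succeq aI_d$, then $B\succeq(1-\gamma)aI_d$ except with probability $d\exp(-\gamma^2a/(2b))$.
\end{itemize}
\end{lemma}

The number of centers needed per message is governed by the norm of a single summand. The next lemma shows that the sender's noise lowers this norm, once we remove a combination of vectors $\phi_x$ whose coefficients have small absolute sum. By~\eqref{eq:Lambda}, such a combination remains small whatever the adversary does.

\begin{lemma}\label{lem:split}
There are a number $\eta\le2^{-\Omega(n)}$ and vectors $\xi_{v,z}\in\mathbb R^d$, indexed by $v\in\{0,1\}^n$ and words $z$ of weight $w$, with the following properties.
\begin{enumerate}
\item[(i)] $\phi_{v+z}-\xi_{v,z}=\sum_y\alpha_{z,y}\,\phi_{v+y}$, where the coefficients do not depend on $v$ and $\sum_y\abs{\alpha_{z,y}}\le\eta$.
\item[(ii)] The matrices $\Xi_v=\Ex_z\xi_{v,z}\xi_{v,z}^\dagger$ satisfy $\norm{\Xi_v}=O(2^{sn})$, uniformly in $v$.
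\end{enumerate}
\end{lemma}
\begin{proof}
If $q=0$, take $\xi_{v,0}=\phi_v$ and $\eta=0$. Suppose that $q>0$.

Let $\Pi$ be the linear map which keeps the coordinates $S$ with $\abs S\le T$ and divides each by $\sqrt{\pi(S)}$. Then $\Pi\psi_x=\phi_x$. Since $\rho_r<1/2$, these coordinates have $\pi(S)\ge2^{-h(\rho_r)n}$, so $\norm\Pi^2\le2^{h(\rho_r)n}$.

For a bit $b$, the vector $\psi_{b+1}-c\psi_b$ is orthogonal to $\psi_b$ and has norm $\beta$. For $J\subseteq[n]$, let $\theta_{v,J}$ be obtained from $\psi_v$ by replacing the factor $\psi_{v_i}$ with $\psi_{v_i+1}-c\psi_{v_i}$ for each $i\in J$. For fixed $v$, these vectors are pairwise orthogonal, and $\norm{\theta_{v,J}}=\beta^{\abs J}$. Expanding the tensor products gives
\[\theta_{v,J}=\sum_{y\subseteq J}(-c)^{\abs J-\abs y}\psi_{v+y},\qquad\psi_{v+z}=\sum_{J\subseteq z}c^{w-\abs J}\theta_{v,J}.\]
Define
\[\xi_{v,z}=\Pi\xi'_{v,z},\qquad\text{where }\xi'_{v,z}=\sum_{J\subseteq z,\ \abs J>\kappa w}c^{w-\abs J}\theta_{v,J}.\]
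The omitted terms have the form required in (i), with
\[\sum_y\abs{\alpha_{z,y}}\le\sum_{t\le\kappa w}\binom wt c^{w-t}2^t\le\bigl(2^{h(\kappa)+\kappa}c^{1-\kappa}\bigr)^w=:\eta.\]
This is exponentially small by~\eqref{eq:kappa}.

For (ii), let $f\in\mathbb R^{2^n}$ be a unit vector and put $f_J=\beta^{-\abs J}\langle f,\theta_{v,J}\rangle$, so that $\sum_Jf_J^2=1$. Since $\sum_{J\subseteq z}c^{2(w-\abs J)}\beta^{2\abs J}=(c^2+\beta^2)^w=1$, the Cauchy--Schwarz inequality gives
\[\langle f,\xi'_{v,z}\rangle^2\le\sum_{J\subseteq z,\ \abs J>\kappa w}f_J^2.\]
A fixed set $J$ lies in $z$ with probability at most $q^{\abs J}$. So the right side has mean at most $q^{\kappa w}$, and $\norm{\Xi_v}\le\norm\Pi^2q^{\kappa w}=O(2^{sn})$.
\end{proof}

Property (i) has two consequences, both by the triangle inequality. For every adversary and all $v,z$,
\begin{equation}\label{eq:close-view}
\norm{\Lambda\phi_{v+z}-\Lambda\xi_{v,z}}\le\eta.
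\end{equation}
For every unit vector $f\in\mathbb R^d$, every $z$, and uniform $v$,
\begin{equation}\label{eq:close-mean}
\bigl(\Ex_v\langle f,\phi_{v+z}-\xi_{v,z}\rangle^2\bigr)^{1/2}\le\eta,
\end{equation}
because $\Ex_v\langle f,\phi_{v+y}\rangle^2=1$ for each $y$. In particular,
\begin{equation}\label{eq:mean}
(1-\eta)^2I_d\preceq\Ex_v\Xi_v\preceq(1+\eta)^2I_d.
\end{equation}
Comparing this with (ii) shows that $s\ge0$.

We now choose $\epsilon$ so small that
\[R+s+\nu\le1-4\epsilon,\qquad\nu+h(\rho_r)\le1-2\epsilon,\qquad\eta\le\mu:=2^{-\epsilon n}\ \text{ for large }n.\]
By (ii) and the choice of $L$, we have $\norm{\Xi_v}/L=O(\mu^2)$.

\subsection{Secrecy}
\label{sec:secrecy}

\begin{lemma}\label{lem:secrecy}
With probability $1-o(1)$ over the centers, $I(\bM;\bV)=O(n\sqrt\mu)$ for all adversaries and all distributions of $\bM$.
\end{lemma}
\begin{proof}
Let $\overline\Xi_m=\frac1L\sum_j\Xi_{v_{m,j}}$. By~\eqref{eq:mean} and Lemma~\ref{lem:chernoff} with $\gamma=\sqrt\mu$, we have $\norm{\overline\Xi_m-I_d}=O(\sqrt\mu)$ except with probability $2d\exp(-\Omega(1/\mu))$. This probability is doubly exponentially small, so we may assume the bound for all $m$.

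Fix an adversary. Given the message $m$, her view has the density matrix
\[\sigma_m=\Ex_{j,z}\Lambda\phi_{v_{m,j}+z}\phi_{v_{m,j}+z}^\dagger\Lambda^\dagger.\]
Any two vectors satisfy $\norm{aa^\dagger-bb^\dagger}_1\le\norm{a-b}(\norm a+\norm b)$, so~\eqref{eq:close-view} gives $\norm{\sigma_m-\Lambda\overline\Xi_m\Lambda^\dagger}_1\le3\eta$. Moreover,
\[\norm{\Lambda(\overline\Xi_m-I_d)\Lambda^\dagger}_1\le\norm{\overline\Xi_m-I_d}\,\tr\Lambda\Lambda^\dagger=O(\sqrt\mu).\]
Thus every $\sigma_m$, and every mixture of them, is within $O(\sqrt\mu)$ of the state $\Lambda\Lambda^\dagger$ in trace norm. All these states are supported on the range of $\Lambda$, which has dimension at most $2^n$. By Fannes' inequality, $I(\bM;\bV)=H(\Ex_m\sigma_m)-\Ex_mH(\sigma_m)=O(n\sqrt\mu)$.
\end{proof}

\subsection{Reliability}

For a word $e$ of weight at most $\rho_wn$, let $N_e$ be the Hamming ball of radius $(\rho_w+q)n$ around $e$. In the erasing version, let $N_e$ be the set of words supported in $e$. In both cases $\abs{N_e}\le2^{\nu n}$. If $x$ encodes $m$ and the adversary chooses $e$, then decoding can fail only if $x$ lies in
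\[\mathcal B_{m,e}=\bigcup_{m'\ne m}\ \bigcup_{j\in[L]}\bigl(v_{m',j}+N_e\bigr).\]
This set is a small fraction of the cube. We need more than that, because the choice of $e$ depends on $x$. We show that no polynomial of degree $T$ has much of its squared mass on $\mathcal B_{m,e}$, first under the uniform distribution and then, up to the error in Lemma~\ref{lem:split}, under the encoder's distribution.

\begin{lemma}\label{lem:bad}
With probability $1-o(1)$ over the centers, for all $m$ and $e$,
\[B_{m,e}:=\frac1L\sum_{j}\Ex_z\Bigl[\mathbf 1\{v_{m,j}+z\in\mathcal B_{m,e}\}\,\xi_{v_{m,j},z}\xi_{v_{m,j},z}^\dagger\Bigr]\preceq12\mu I_d.\]
\end{lemma}
\begin{proof}
Fix $m$ and $e$. We first reveal the centers of the other messages, which determine $\mathcal B_{m,e}$. For uniform $x$,
\[\Ex_x\bigl[\mathbf 1\{x\in\mathcal B_{m,e}\}\,\phi_x\phi_x^\dagger\bigr]\preceq\sum_{m'\ne m}\sum_j\Bigl(2^{-n}\sum_{x\in v_{m',j}+N_e}\phi_x\phi_x^\dagger\Bigr).\]
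The matrices in parentheses are independent. Each has norm at most $2^{(\nu-1)n}d\le\mu^2$ and mean $2^{-n}\abs{N_e}I_d$. For large $n$ we have $KL2^{(\nu-1)n}\le4\mu^2\le\mu$. By Lemma~\ref{lem:chernoff} with $\gamma=1$,
\begin{equation}\label{eq:bad-uniform}
\Ex_x\bigl[\mathbf 1\{x\in\mathcal B_{m,e}\}\,\phi_x\phi_x^\dagger\bigr]\preceq2\mu I_d,
\end{equation}
except with probability $d\exp(-1/(3\mu))$.

Assume~\eqref{eq:bad-uniform}, and now reveal the centers of $m$. The $L$ summands of $B_{m,e}$ are conditionally independent. The $j$th is dominated by $\Xi_{v_{m,j}}/L$, so it has norm $O(\mu^2)$. For a unit vector $f\in\mathbb R^d$, the bounds~\eqref{eq:bad-uniform} and~\eqref{eq:close-mean} give
\begin{align*}
f^\dagger(\Ex B_{m,e})f&=\Ex_{v,z}\bigl[\mathbf 1\{v+z\in\mathcal B_{m,e}\}\langle f,\xi_{v,z}\rangle^2\bigr]\\
&\le2\Ex_{v,z}\bigl[\mathbf 1\{v+z\in\mathcal B_{m,e}\}\langle f,\phi_{v+z}\rangle^2\bigr]+2\eta^2\le6\mu.
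\end{align*}
A second use of Lemma~\ref{lem:chernoff} gives $B_{m,e}\preceq12\mu I_d$, except with probability $d\exp(-\Omega(1/\mu))$. A union bound over the at most $K2^n$ pairs $(m,e)$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:reliability}
If the conclusion of Lemma~\ref{lem:bad} holds, then the error probability is at most $26\mu$ for every message and every adversary.
\end{lemma}
\begin{proof}
Fix $m$ and an adversary. Let $\{A_e\}$ be her final measurement, so that $A_e\succeq0$ and $\sum_eA_e$ is the identity. Write $x=v_{m,j}+z$ and $\xi=\xi_{v_{m,j},z}$. The error probability is at most
\begin{align*}
\sum_e\Ex_{j,z}\bigl[\mathbf 1\{x\in\mathcal B_{m,e}\}\,\norm{A_e^{1/2}\Lambda\phi_x}^2\bigr]
&\le2\sum_e\tr\bigl(A_e\Lambda B_{m,e}\Lambda^\dagger\bigr)+2\Ex_{j,z}\sum_e\norm{A_e^{1/2}\Lambda(\phi_x-\xi)}^2\\
&\le24\mu\,\tr\Lambda\Lambda^\dagger+2\Ex_{j,z}\norm{\Lambda(\phi_x-\xi)}^2.
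\end{align*}
By~\eqref{eq:Lambda} and~\eqref{eq:close-view}, this is at most $24\mu+2\eta^2\le26\mu$.
\end{proof}

For large $n$, some choice of centers satisfies both Lemma~\ref{lem:secrecy} and Lemma~\ref{lem:bad}. Since $R<1-\nu-s$ was arbitrary, Theorem~\ref{thm:constr} follows.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:erase}]
The upper bounds are Corollary~\ref{cor:upper}. Under the hypothesis of Theorem~\ref{thm:erase} we have $h(\rho_r)<\lambda(\rho_r)\le1-\rho_w$, so Theorem~\ref{thm:constr} gives the matching lower bound.

For flips, $C_Q\ge R_0$ is trivial if $R_0\le0$, and otherwise it is the case $q=0$ of Theorem~\ref{thm:constr}. Now let $\rho_w>0$ and $R_0>0$. By concavity, $h(\rho_w+q)\le h(\rho_w)+q\,h'(\rho_w)$. So for every $q>0$ which satisfies the hypotheses of Theorem~\ref{thm:constr} and is at most $q_*:=2^{-(1+h'(\rho_w))/\kappa}$,
\[C_Q(\rho_r,\rho_w)-R_0\ge q\bigl(\kappa\log(1/q)-h'(\rho_w)\bigr)\ge q.\]
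All sufficiently small $q$ qualify, which proves the strict inequality in (a).

Finally, fix $\rho_w>0$, let $\rho_r\to0$, and take $\kappa=\rho_r/\log(1/\rho_r)$. The two sides of~\eqref{eq:kappa} are $(1+o(1))\rho_r$ and $(2/\ln2+o(1))\rho_r$, so this choice is valid for small $\rho_r$. Since $q_*\to0$, we may then take $q=q_*$. This is the lower bound in (c).
\end{proof}

\section{Conclusion}
\label{sec:conc}

For every write budget and all sufficiently small read budgets, $\rho_rn$ superposition reads cost $h(\rho_r)$ in rate. This is exact for an adversary who erases, and it holds up to a term $\exp(-\rho_r^{-1+o(1)})$ for one who flips. Three questions remain.
\medskip

\noindent{\bf Larger read budgets.} The restriction on $\lambda(\rho_r)$ comes from Lemma~\ref{lem:entropy-lower}, whose proof replaces relative entropy by a divergence of order two. We do not know the largest region in which the formula of Theorem~\ref{thm:erase} holds. Nor have we determined where the capacity vanishes when $\rho_w>0$.
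\medskip

\noindent{\bf The role of adaptivity.} The adversary in our converse makes her queries in parallel and chooses her errors without looking, while our codes withstand all adaptive strategies. In the regions considered here, adaptivity therefore lowers the capacity by at most $\Gamma(h(\rho_r),\rho_w)$ for flips, and not at all for erasures. Does it ever lower the capacity?
\medskip

\noindent{\bf Explicit constructions.} Secrecy for $q=0$ needs only that each message has a set of about $2^{h(\rho_r)n}$ codewords on which every polynomial of degree $\rho_rn$ has nearly the same mean square as on the whole cube. It would be interesting to build such sets explicitly, together with an efficient decoder.

\end{document}
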